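# Mean-square stabilization over channels with random transmission delays of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly proper single-input single-output plant is controlled by a linear time-invariant controller over a lossless channel. The delays are bounded and i.i.d., their distribution is unknown, and the receiver adds up the data that arrive. Two margins are compared. One is the largest delay bound for which a single controller gives mean-square stability under every distribution. The other is the corresponding bound when the channel is replaced by its mean. They are proved to differ by at most an absolute number of steps, the same for all plants. This constant is not computed, but it cannot be zero. For minimum-phase plants of relative degree one with a single unstable pole $\lambda>1$, the difference is at most four, and both margins equal $2/(\lambda-1)+O(1)$.

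## 1. Introduction

Random transmission delays affect a feedback loop in two ways. On average they act as a distributed delay, and around this average they inject a noise whose power is proportional to that of the control signal. Lu, Li and Su [1] separated these effects for i.i.d. delays. They showed that the loop is mean-square stable exactly when the *nominal loop*, closed over the mean channel, is stable and an $\mathbb H_2$ index is less than one. Optimal control and multi-channel stabilizability are treated in [2, 3]. In these works the probability mass function (PMF) of the delay is known to the designer.

Unknown delays are the subject of the delay margin problem. For a constant delay, Middleton and Miller [4] found the margin $2/p$ for a continuous-time minimum-phase plant with one unstable pole $p>0$. Lower bounds for general plants appear in [5, 6], and scalar equations with an unknown distributed delay are studied in [7]. These results are deterministic. The passage from mean-square stability to deterministic robustness is studied in [8].

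This paper concerns the converse passage. *If only a bound on the delay is known, how much of the tolerable bound is lost to the randomness itself?* One might expect the loss to grow with the bound or with the order of the plant. The delay-induced noise is not small, and nominal stability gives no bound on the $\mathbb H_2$ index. Indeed, a controller can stabilize every nominal loop with up to $n$ steps of delay, with $n$ arbitrarily large, and still fail in mean square under a one-step random delay (Remark 2).

Nevertheless, for the channel of [1] with unit weights, the loss is bounded by an absolute constant once the controller is followed by a suitable FIR filter (Theorem 1). To my knowledge, no comparison of this kind was known.

Section 2 defines the two margins. Section 3 constructs the filter, and Section 4 proves the main theorem. Section 5 gives explicit bounds for one unstable pole. Examples and conclusions are in Sections 6 and 7.

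Transfer functions are written in $w=z^{-1}$, and $\mathbb D$ is the closed unit disc. We put $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(e^{j\omega})\,d\omega$ and $\|g\|_2^2=\langle|g|^2\rangle$. Expectation is $\mathbf E$, and $\delta(\cdot)$ is the Kronecker delta. In Sections 3 and 4, the symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

## 2. Problem formulation

### 2.1 The channel and the stability index

The plant $P$ is real rational, single-input single-output and strictly proper. The controller $K$ is real rational and proper. They are connected by $y=P(v-u_d)$ and $u=Ky$, where

$$u_d(k)=\sum_{i=0}^{\tau}\delta(\tau_{k-i}-i)\,u(k-i).$$

This is the channel of [1] with all weights equal to one, so no time stamps are needed.

**Assumption 1.** The delays $\tau_k\in\{0,\dots,\tau\}$ are i.i.d. with an unknown PMF $(p_i)$. They are independent of $v$, a zero-mean white noise with bounded variance.

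The mean channel is $H=\sum_i p_iw^i$. Let $\mathcal H_\tau$ be the set of all mean channels with delay bound $\tau$.

Write $P=N_P/D_P$ and $K=N_K/D_K$ as coprime polynomial fractions in $w$. Put $N=N_PN_K$ and $D=D_PD_K$, so that $N(0)=0$. The nominal loop is called *stable* if it is internally stable, that is, if $D+NH$ has no zero in $\mathbb D$. Define

$$G=\frac{N}{D+NH},\qquad S=\frac{D}{D+NH},\qquad T=HG=1-S .$$

The system is *mean-square stable* if the nominal loop is stable and $u$ and $u_d-Hu$ have bounded variances for every admissible $v$. This is the input-output notion of [1].

**Lemma 1** ([1, Lemma 2 and Theorem 1], with unit weights). *The system is mean-square stable if and only if the nominal loop is stable and*

$$J:=\langle f\rangle<1,\qquad f:=(1-|H|^2)|G|^2 .$$

Since $S=1-T$ and $T(0)=0$,

$$f=|G|^2-|S|^2+1-2\operatorname{Re}T,\qquad J=1+\|G\|_2^2-\|S\|_2^2. \tag{1}$$

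### 2.2 Two delay margins

**Definition 1.** The margin $\tau_{\rm ms}(P)$ is the supremum of the integers $\tau\ge0$ for which one controller gives mean-square stability for all $H\in\mathcal H_\tau$. The margin $\tau_{\rm nom}(P)$ is defined in the same way with nominal stability.

Clearly $0\le\tau_{\rm ms}\le\tau_{\rm nom}\le\infty$. The following lemma describes values that a mean channel can take.

**Lemma 2.** *Let $n\ge2$, $0<\omega\le\pi$ and $x=n\omega/2$. Suppose that $|h|\le\cos(\omega/2)$ and, if $x<\pi$, that $\operatorname{Re}(e^{-jx}h)\ge\cos x$. Then $h=H(e^{j\omega})$ for some $H\in\mathcal H_n$.*

*Proof.* If $x\ge\pi$, every direction is within angle $\omega/2$ of one of the points $1,e^{j\omega},\dots,e^{jn\omega}$. Their convex hull therefore contains the disc of radius $\cos(\omega/2)$.

If $x<\pi$, these points are the consecutive vertices of a convex polygon. Its sides give the constraints $\operatorname{Re}(e^{-j(i+1/2)\omega}h)\le\cos(\omega/2)$ for $0\le i<n$, and $\operatorname{Re}(e^{-jx}h)\ge\cos x$. All of them hold. ∎

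## 3. A filter adapted to the nominal loops

### 3.1 Construction

Let $0<\varepsilon\le1/256$ be a sufficiently small absolute constant. Let $c\ge1/\varepsilon$ be an integer, to be chosen last. Put

$$n=\tau+2c,\qquad \eta=\varepsilon c/n\ \ge 1/n,\qquad w_0=1-1/n .$$

In Sections 3 and 4, $K$ is assumed to stabilize the nominal loop for every member of $\mathcal H_n$. The case $N\equiv0$ is trivial and is excluded.

No convex combination of $D+N$ and $D+Nw^n$ vanishes in $\mathbb D$. Their ratio therefore omits $(-\infty,0]$, and

$$Q=\sqrt{\frac{D+Nw^n}{D+N}}$$

is analytic near $\mathbb D$, with $\operatorname{Re}Q>0$ and $Q_0:=Q(w_0)>0$. Opening a slit by a square root is the device used for the gain margin problem in [9]. Define

$$\Gamma=\frac{Q}{Q+Q_0},\qquad U=\frac{1-w}{1-w_0w},\qquad F=w^{c-1}\Big(\frac{1+w}{2}\Big)^2e^{-\eta(2-\Gamma)U}.$$

Then $|\Gamma-\frac12|<\frac12$, and $F$ is analytic near $\mathbb D$ with real Taylor coefficients. Until the end of Section 4, $H\in\mathcal H_\tau$, and $G,S,T,f,J$ are formed with $NF$ in place of $N$.

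By symmetry it suffices to consider $w=e^{j\omega}$ with $0<\omega<\pi$. Put $x=n\omega/2$. From

$$U=\frac{(1+w_0)(1-\cos\omega)-j(1-w_0)\sin\omega}{|1-w_0w|^2},\qquad |1-w_0w|^2=n^{-2}+w_0|1-w|^2,$$

we obtain

$$\operatorname{Re}U\asymp|U|^2\asymp\min(x,1)^2,\qquad |U|\le2x,\qquad 0<-\operatorname{Im}U\le x^{-1}\operatorname{Re}U .$$

Moreover $|\operatorname{Im}U|\asymp x$ for $x\le1$.

Write $F=w^c\cos^2(\omega/2)\,e^{-\ell+j\psi}$, where $\ell-j\psi=\eta(2-\Gamma)U$. Then $|\psi|\le4\eta x$ and $|\ell|\lesssim\eta$. Since $\ell=\eta[(2-\operatorname{Re}\Gamma)\operatorname{Re}U+\operatorname{Im}\Gamma\operatorname{Im}U]$, we have

$$\ell\asymp\eta\quad(x\ge1),\qquad \ell+\eta|\operatorname{Im}U|\operatorname{Im}\Gamma\asymp\eta x^2\quad(x\le1). \tag{2}$$

For $x<\pi$ we also have $\cos^2(\omega/2)=1-O(\eta x^2)$ and $|F|\asymp1$.

### 3.2 Distance from instability

At the finitely many frequencies where $N=0$, one has $D\ne0$ and $G=0$. These frequencies are omitted from the estimates. Elsewhere put

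$$\zeta=-D/N,\qquad d=|FH-\zeta|,$$

so that $f=|F|^2(1-|H|^2)/d^2$. For $x<\pi$, define $\xi$ by $\zeta=1+\xi(w^n-1)$. Then

$$e^{-jx}\zeta=e^{-jx}+2j\xi\sin x,\qquad Q^2=1-1/\xi . \tag{3}$$

As $\operatorname{Im}\Gamma=Q_0\operatorname{Im}Q/|Q+Q_0|^2$, the numbers $\operatorname{Im}\Gamma$ and $\operatorname{Im}\xi$ have the same sign.

A frequency is of *type I* if $x<\pi$ and $\operatorname{Im}\xi>0$, and of *type II* otherwise. By hypothesis, $\zeta$ is not the value at $w$ of any member of $\mathcal H_n$. Lemma 2 and (3) therefore give

$$|\zeta|>\cos(\omega/2)\qquad\text{at type II frequencies}. \tag{4}$$

The role of $\Gamma$ is to move $FH$ away from $\zeta$ for both types.

The PMF enters through $\theta=(\tau_k+c)/n\in[c/n,1-c/n]$ and the quantities

$$t=\mathbf E\theta,\quad q=t(1-t),\quad \sigma^2=\operatorname{Var}\theta,\quad A=\mathbf E\{\theta(1-\theta)\}=q-\sigma^2 .$$

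Note that $w^cH=\mathbf Ee^{2jx\theta}$ and

$$\eta\le2\varepsilon A\le2\varepsilon q. \tag{5}$$

**Lemma 3.** *At type I frequencies, $d\ge2\sin x\operatorname{Im}\xi$. Moreover:*

1. *for type I and $x\le1$: $\ d\gtrsim Ax^2+\eta x|\operatorname{Im}\Gamma|$;*
2. *for type I and $x\ge1$: $\ d\gtrsim A\sin x+\eta$;*
3. *for type II and $x\le1$: $\ d\gtrsim(\sigma^2+\eta)x^2+\eta x|\operatorname{Im}\Gamma|$;*
4. *for type II and $x\ge1$: $\ d\gtrsim\cos(\omega/2)\,(1-|H|^2+\eta)$.*

*Proof.* For type I, (3) gives

$$d\ge R+2\sin x\operatorname{Im}\xi,\qquad R:=\operatorname{Re}(e^{-jx}FH)-\cos x .$$

Let $\theta'=\theta+\psi/(2x)$, so that $e^{-jx}FH=|F|\,\mathbf Ee^{jx(2\theta'-1)}$. Since $|\theta'-\theta|\le2\eta\le c/(2n)$, we have $\theta'\ge\theta/2$ and $1-\theta'\ge(1-\theta)/2$. Concavity of the sine on $[0,\pi]$ gives

$$\cos(x(2\theta'-1))-\cos x=2\sin(x\theta')\sin(x(1-\theta'))\ge4\theta'(1-\theta')\sin\tfrac x2\sin x .$$

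Hence

$$R\ge|F|A\sin\tfrac x2\sin x+(|F|-1)\cos x. \tag{6}$$

For $x\le1$, (2) yields $|F|-1\ge\log|F|\ge\eta|\operatorname{Im}U|\operatorname{Im}\Gamma-O(\eta x^2)$. By (5), the first term of (6) absorbs the error when $\varepsilon$ is small.

For $1\le x<\pi$, we have $1-|F|\asymp\eta$. If $x\le2\pi/3$, the first term of (6) is $\gtrsim A$ and absorbs the second. If $x>2\pi/3$, the second term is $\gtrsim\eta$. Thus $R$ satisfies the bounds in items 1 and 2, and in particular $R\ge0$.

For type II, (2) gives $\ell\ge0$, and (4) gives

$$d\ge\cos(\omega/2)(1-e^{-\ell}|H|)\gtrsim\cos(\omega/2)(\ell+1-|H|^2).$$

If $\tilde\theta$ is an independent copy of $\theta$, then

$$1-|H|^2=\mathbf E\{1-\cos(2x(\theta-\tilde\theta))\}\asymp\sigma^2x^2\qquad(x\le1). \tag{7}$$

Items 3 and 4 now follow from (2). ∎

**Lemma 4.** *The function $D+NFH$ has no zero in $\mathbb D$, and $|U^2T|\lesssim1/\eta$ on $\mathbb D$.*

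*Proof.* For $0\le\nu\le1$, let $F_\nu$ be $F$ with its exponent multiplied by $\nu$. We claim that $D+NF_\nu H$ does not vanish on the circle.

At type II frequencies, $|F_\nu H|\le\cos(\omega/2)<|\zeta|$. At type I frequencies, (6) holds for $F_\nu$. Its second term is at least $-O(\eta x^2)$ for $x\le2\pi/3$, and is nonnegative for larger $x$. So $R\ge0$ and $F_\nu H\ne\zeta$.

At $w=\pm1$ we have $F_\nu=F_0$, and $F_0H\in\mathcal H_n$. This proves the claim. Since $D+NF_0H$ has no zero in $\mathbb D$, the argument principle gives the first assertion.

Finally, $|T|\le|F|/d$ and $|F|\lesssim\cos(\omega/2)$. Lemma 3 and (5) give the bound on the circle, and the maximum principle extends it to $\mathbb D$. ∎

### 3.3 The set of critical frequencies

It remains to show that $d$ is close to its lower bound only on a small set. Let $\mathbf m$ be the probability measure

$$d\mathbf m=\frac{1-w_0^2}{|1-w_0w|^2}\,\frac{d\omega}{\pi}\qquad\text{on }(0,\pi).$$

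For $0<s<1$, put $\rho_s=\sqrt{(1-s)/s}$ and $\mu_s=\min(\rho_s/Q_0,\,Q_0/\rho_s)$. Let $g_s=0$ if $\rho_s\le Q_0$, and $g_s=1$ otherwise. The next lemma uses the classical harmonic measure argument for conjugate functions [10, Ch. III].

**Lemma 5.** *Let $0<r\le s(1-s)/8$, and let $Z$ be the set of frequencies with $x<\pi$ and $|\xi-s|\le r$. Then*

$$\mathbf m(Z)\lesssim\frac{\mu_s\,r}{s(1-s)},$$

*and on $Z$ one has $|\operatorname{Im}\Gamma|\gtrsim\mu_s$ and $|\Gamma-g_s|\lesssim\mu_s$.*

*Proof.* By (3), on $Z$,

$$\Big|\frac{Q^2}{\rho_s^2}+1\Big|=\frac{|\xi-s|}{|\xi|(1-s)}\le b:=\frac{8r}{7s(1-s)}\le\frac17 .$$

So $Q$ is within $b\rho_s$ of $j\rho_s$ or of $-j\rho_s$. Since $|Q+Q_0|\asymp\max(|Q|,Q_0)$, both bounds on $\Gamma$ follow.

Let $\Theta$ be the sum of the angles subtended by the two segments $\pm j[(1-b)\rho_s,(1+b)\rho_s]$. It is positive and harmonic in the right half-plane, and invariant under conjugation. It is at least $\pi/2$ on the half-discs having these segments as diameters. Poisson's formula gives

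$$\frac\pi2\,\mathbf m(Z)\le\int\Theta(Q)\,d\mathbf m=\Theta(Q_0)=2\int_{(1-b)\rho_s}^{(1+b)\rho_s}\frac{Q_0\,dy}{Q_0^2+y^2}\lesssim b\mu_s .\qquad∎$$

## 4. Mean-square stabilization for all delay distributions

**Lemma 6.** $\displaystyle\int f\,d\mathbf m\lesssim1/\eta$.

*Proof.* We may assume $\sigma>0$, since otherwise $f=0$. Two elementary facts are needed.

First, suppose that $Y\ge0$ is defined on a set of frequencies and that $\mathbf m\{Y\le r\}\le Cr$ for all $r>0$. Then, for $a,b>0$, the integral over this set satisfies

$$\int\frac{d\mathbf m}{(a+bY)^2}\le\frac{C}{ab}. \tag{8}$$

Second, put $h_t=1+t(w^n-1)$. The error bound for linear interpolation of $\theta\mapsto e^{2jx\theta}$ on $[0,1]$ gives

$$|w^cH-h_t|\le2Ax^2. \tag{9}$$

*Case 1: type II and $x\ge1$.* By Lemma 3.4,

$$f\lesssim\frac{1-|H|^2}{(1-|H|^2+\eta)^2}\le\frac1\eta .$$

*Case 2: type I and $x\ge1$.* Put $y=\sin x$ and $Y=|\xi-t|$. Here $|F|\le1$ and $|F-w^c|\lesssim\eta$. By (9), (5) and Lemma 3.2,

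$$2yY=|\zeta-h_t|\lesssim d+A\lesssim dA/\eta .$$

Together with $d\gtrsim Ay$, this gives

$$d/y\gtrsim A+\eta Y/A,\qquad y^2Y\lesssim d^2/\eta. \tag{10}$$

From (3) and $2y\operatorname{Im}\xi\le d$,

$$1-|\zeta|^2\le4y^2\operatorname{Re}\xi\,(1-\operatorname{Re}\xi)+4y\operatorname{Im}\xi\le4y^2(q+Y)+2d .$$

Also $|F|^2(1-|H|^2)\le1-|FH|^2\le1-|\zeta|^2+2d+d^2$. Using (10) and $d\gtrsim\eta$, we get

$$f\lesssim\frac1\eta+\frac{q}{(A+\eta Y/A)^2}.$$

The bound $\mathbf m\{Y\le r\}\lesssim r/q$ follows from Lemma 5 for $r\le q/8$, and is trivial for larger $r$. By (8), this case contributes $O(1/\eta)$.

*Case 3: $x\le1$.* Put $\bar d=d/x$ and $\kappa=\sigma^2/q\le1$. Since $\kappa A\le\min(A,\sigma^2)$, (7) and Lemma 3 give, for both types,

$$f\lesssim\sigma^2/\bar d^{\,2},\qquad \bar d\gtrsim\kappa Ax+\eta x+\eta|\operatorname{Im}\Gamma|. \tag{11}$$

Next, $U=n(1-w)/(1+(n-1)(1-w))=-(w^n-1)+O(x^2)$. With (9) and (5), this gives

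$$FH=h_t+\eta(2-\Gamma)(w^n-1)+O(Ax^2).$$

Let $s=t+\eta(2-g_t)$ and $Y=|\xi-s|$. Subtracting $\zeta$ and dividing by $|w^n-1|\asymp x$, we obtain

$$Y\le O(\bar d+Ax)+\eta|\Gamma-g_t|. \tag{12}$$

By (5), $|s-t|\le2\eta\le q/64$. Hence $s\in(0,1)$, $s(1-s)\ge q/2$ and $\mu_s\asymp\mu_t$.

Suppose first that $Y>q/16$. As $|\Gamma-g_t|\le1$, (12) gives $q\lesssim\bar d+Ax$. Multiplying by $\kappa$ and using (11) yields $\sigma^2\lesssim\bar d$. Multiplying instead by $\eta/q$ yields $\eta\lesssim\bar d$. Thus $f\lesssim1/\eta$.

Suppose now that $Y\le q/16$. Then $|\xi-t|\le q/8$, so Lemma 5 at $t$ and (11) give $\eta|\Gamma-g_t|\lesssim\eta\mu_t\lesssim\bar d$. By (12) and (11), $\kappa Y\lesssim\bar d$ as well. Therefore

$$f\lesssim\frac{\sigma^2}{(\eta\mu_t+\kappa Y)^2}.$$

On this set, Lemma 5 at $s$ gives $\mathbf m\{Y\le r\}\lesssim\mu_tr/q$ for all $r$. By (8), the integral is at most a constant times

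$$\sigma^2\cdot\frac{\mu_t}{q}\cdot\frac1{\eta\mu_t\kappa}=\frac1\eta .\qquad∎$$

**Theorem 1.** *There is an absolute integer $c$ with the following property for the system of Section 2. Let $P$ be any plant and $\tau\ge0$ any integer. Suppose that $K$ stabilizes the nominal loop for every $H\in\mathcal H_{\tau+2c}$. Then there is a real FIR filter $\tilde F$ such that $K\tilde F$ gives mean-square stability for every PMF on $\{0,\dots,\tau\}$. Consequently,*

$$\tau_{\rm ms}(P)\le\tau_{\rm nom}(P)\le\tau_{\rm ms}(P)+2c .$$

*Proof.* Let $V=(1-w_0)^2/|1-w_0w|^2$. Then $0<V\le1$ and $1-V=w_0|U|^2$. For even functions $g$ of $\omega$, we have $\langle Vg\rangle=(2n-1)^{-1}\int g\,d\mathbf m$. By (1),

$$J=\langle Vf\rangle+\langle(1-V)(1-2\operatorname{Re}T)\rangle+\langle(1-V)(|G|^2-|S|^2)\rangle .$$

The first term is $O(1/(n\eta))$ by Lemma 6.

The second term equals $\langle1-V\rangle+2T(w_0)/(2n-1)$. Since $U(w_0)\ge1/2$, Lemma 4 bounds it by $1+O(1/(n\eta))$.

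For the third term, consider first the band $x<\pi$, which has normalized length $2/n$. There $V\gtrsim1$, and $|G|^2-|S|^2\le f+2|T|$ by (1). By Lemmas 6 and 4, this band contributes at most $O(1/(n\eta))$.

For $x\ge\pi$, (2) and (4) give $|G/S|=|F/\zeta|\le\cos(\omega/2)$. Hence $|S|=|1-FH/\zeta|^{-1}\ge1/2$, and

$$|G|^2-|S|^2\le-\tfrac14\sin^2(\omega/2).$$

The frequencies $|\omega|\ge\pi/2$ belong to this band and satisfy $V\le1/2$. They contribute at most $-1/32$, and the rest of the band contributes a nonpositive amount.

Since $n\eta=\varepsilon c$, we conclude that

$$J\le1-\frac1{32}+O\Big(\frac1{\varepsilon c}\Big).$$

Choose the absolute constant $c$ so large that $J\le63/64$.

By Lemma 4 and compactness, $|D+NFH|$ is bounded away from zero on $\mathbb D\times\mathcal H_\tau$. The Taylor series of $F$ converges uniformly on $\mathbb D$. A sufficiently long partial sum $\tilde F$ therefore preserves nominal stability and $J<1$ for all $H\in\mathcal H_\tau$. Lemma 1 completes the proof. ∎

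**Remark 1.** The nominal problem has rank-one parametric uncertainty, so it admits the convex parameterization of Rantzer and Megretski [11]. Namely, $\tau_{\rm nom}\ge n$ if and only if there are stable real rational $X,Y$ with $\operatorname{Re}(D_PX+N_PYw^i)>0$ on the circle for $i=0,\dots,n$. By Theorem 1, this convex condition determines $\tau_{\rm ms}$ up to an absolute additive constant.

## 5. Plants with one unstable pole

Explicit constants are available for the simplest unstable plants. The nearly all-pass loop and the cancellation argument below are adapted from the constant-delay analysis in [4].

**Theorem 2.** *Let $P=wP_0/(1-\lambda w)$, where $\lambda>1$ and $P_0$ has no zeros or poles in $\mathbb D$. Put $\beta=(\lambda+1)/(\lambda-1)$.*

1. *For every real $\bar\tau$ with $0\le\bar\tau<\beta/\lambda^2$, one controller gives mean-square stability for all finitely supported PMFs with mean at most $\bar\tau$.*
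2. *$\tau_{\rm nom}(P)<\beta$.*

*In particular,*

$$\lceil\beta/\lambda^2\rceil-1\le\tau_{\rm ms}\le\tau_{\rm nom}\le\lceil\beta\rceil-1,\qquad \tau_{\rm nom}-\tau_{\rm ms}\le4 .$$

*Proof.* The last assertion follows from the first two, since $\beta-\beta/\lambda^2=(1+1/\lambda)^2<4$.

Let $B=(\lambda w-1)/(\lambda-w)$. On the circle $B=e^{j\phi}$, where $\tan(\phi/2)=\beta\tan(\omega/2)$. Thus $\omega\le\phi\le\beta\omega$ on $[0,\pi]$.

*Part 1.* Take $0<r<1/2$ such that $\alpha:=\beta-1-r/(1-r)>\bar\tau$; a suitable value is given below. For $\gamma>1$, put

$$M=\frac{1-r}{1-rw},\qquad K=\gamma\,\frac{(\lambda-w)M}{P_0},\qquad X=\frac{wMH}{B}.$$

Then $S=1/(1-\gamma X)$, and $|G|=\gamma|MS|$ on the circle. The error terms below are uniform in the PMF and in $\gamma$ near $1$.

Since $|H-1|\le\bar\tau\omega$ and $wM/B=1-j\alpha\omega+O(\omega^2)$, we have $-\operatorname{Im}X\ge(\alpha-\bar\tau)\omega-O(\omega^2)$. Fix $0<g<\alpha-\bar\tau$. There is $\omega_1>0$, independent of the PMF, such that

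$$-\operatorname{Im}X\ge2g\tan(\omega/2)\qquad(0<\omega\le\omega_1). \tag{13}$$

For $\omega\ge\omega_1$ and $\gamma$ near $1$, the quantity $\gamma|X|\le\gamma|M|$ stays below a constant smaller than one.

Thus $1-\gamma X$ is negative at $\omega=0$, lies in the upper half-plane for $0<\omega\le\omega_1$, and lies in the right half-plane for $\omega_1\le\omega\le\pi$. Its winding number is $-1$. It has exactly one pole in $\mathbb D$, at $1/\lambda$, and hence no zero there. So the nominal loop is stable and $S(1/\lambda)=0$.

Because $\langle\cot(\omega/2)\sin i\omega\rangle=1$ for every integer $i\ge1$,

$$\langle\cot(\omega/2)\operatorname{Im}S\rangle=S(1)-S(0)=-\frac1{\gamma-1}-1 .$$

Now $\operatorname{Im}S=\gamma|S|^2\operatorname{Im}X$, and $S=O(1)$ for $|\omega|\ge\omega_1$. So (13) gives

$$\|S\|_2^2\le\frac{1}{2g(\gamma-1)}+O(1).$$

Using (1) and $1-|M|^2=r|1-w|^2/|1-rw|^2$, we have

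$$J-1=(\gamma^2-1)\|MS\|_2^2-r\Big\|\frac{(1-w)S}{(1-rw)B}\Big\|_2^2. \tag{14}$$

The last function is analytic in $\mathbb D$ and has modulus $\lambda$ at $w=0$. Hence

$$J-1\le1/g-r\lambda^2+O(\gamma-1).$$

For $r=1/(\lambda+1)$, direct calculation gives $\alpha-\beta/\lambda^2=1/(r\lambda^2)$. Since $\bar\tau<\beta/\lambda^2$, we may take $g>1/(r\lambda^2)$. Then $J<1$ for all the PMFs in question once $\gamma$ is close enough to $1$.

*Part 2.* Suppose that a controller stabilizes all nominal loops in $\mathcal H_n$, with $n\ge\beta$. Let $\Psi=B(1+w)/(2w)$, which equals $\cos(\omega/2)e^{j(\phi-\omega/2)}$ on the circle.

With $x=n\omega/2$, we have $|\phi-\omega/2-x|\le x-\omega/2$. For $x<\pi$ it follows that

$$\operatorname{Re}(e^{-jx}\Psi)\ge\cos(\omega/2)\cos(x-\omega/2)\ge\cos x .$$

By Lemma 2, at each frequency $\Psi$ is the value of a member of $\mathcal H_n$. So the functions $D+N(1-\nu+\nu\Psi)$, $0\le\nu\le1$, do not vanish on the circle. They are analytic in $\mathbb D$ because $N(0)=0$.

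By the argument principle, $D+N\Psi$ has no zero in $\mathbb D$. But it vanishes at $1/\lambda$, a contradiction. ∎

If $\lambda=e^{ph}$, where $h$ is the sampling period, then $h\,\tau_{\rm ms}\to2/p$ as $h\to0$. This is the constant-delay margin of [4].

**Remark 2.** The filter in Theorem 1 cannot be omitted. Given $n\ge1$, choose $\lambda$ with $\beta>n+2$. For each $r<1/2$ and $\gamma$ close enough to $1$, the controller of Part 1 stabilizes all nominal loops in $\mathcal H_n$.

Take $H=(1+w)/2$. Then (13) holds with $g$ and $\omega_1$ independent of $r$, and $|X|\le\cos(\omega/2)$. Therefore

$$c_1|\omega|\le|1-\gamma X|\le\gamma-1+c_2|\omega|,$$

where $c_1,c_2>0$ depend only on $\lambda$. The first term of (14) is then bounded below by a positive constant, while the second is $O(r)$. So $J>1$ for small $r$.

## 6. Numerical example

For $P=1/(z-1.01)$, we have $\beta=201$ and $\beta/\lambda^2\approx197.04$. Theorem 2 gives $197\le\tau_{\rm ms}\le\tau_{\rm nom}\le200$.

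The plant $P=1/(z-2.5)$ shows that the two margins can differ. With $K=2.4-0.89w$ and $H=1-p+pw$,

$$D+NH=1-(0.1+2.4p)w+(3.29p-0.89)w^2-0.89p\,w^3 .$$

Its values at $w=1$ and $w=-1$ are $0.01$ and $0.21+6.58p$, both positive. The remaining Jury conditions are

$$0.89p<1,\qquad 1.89-3.201p+1.3439p^2>0,\qquad 0.11+3.201p-2.9281p^2>0 .$$

All hold for $p\in[0,1]$, so $\tau_{\rm nom}\ge1$.

Now take $p=5/7$. Every nominally stabilizing controller gives $G(0)=0$ and $G(0.4)=1/H(0.4)=7/4$. Apply the inequality $\|g\|_2^2\ge(1-a^2)|g(a)|^2$ to $g=(1-w)G/w$ at $a=0.4$. This gives

$$J=\tfrac{10}{49}\|g\|_2^2\ge\tfrac{10}{49}\cdot0.84\cdot2.625^2=1.18125>1 .$$

Hence $\tau_{\rm ms}=0$.

## 7. Conclusion

For single-input single-output loops over the unit-weight channel, the randomness of i.i.d. delays of unknown distribution costs only a bounded number of steps of achievable delay margin. The bound does not depend on the order, poles or zeros of the plant. The best such bound is at least one, and it is at most four for the plants of Section 5. Its value for general plants remains open.
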